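# The Limits of Dimension Independence in Private Learning with Sparse Outputs and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Thakurta gave two kinds of private learner for generalized linear models. One has a risk bound free of the dimension $p$ but returns a dense, unconstrained vector. The other returns a sparse non-negative vector and pays a factor in $\log p$. We ask: *how much structure can be imposed on the output before the dimension returns?*

We consider convex Lipschitz losses, Euclidean bounds on the features and the comparator, and $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le n^{-2}$. For outputs with at most $s$ non-zero coordinates in expectation, with or without sign constraints, we obtain excess risk $O(s^{-1/2}+\sqrt{\log(1/\delta)/(n\epsilon)})$ for every $p$. For large $p$ this is optimal up to a constant whenever it is below one. We then classify all symmetric cones. Up to powers of $\log(1/\delta)$, the sample size needed for small constant excess risk is $\sqrt\rho/\epsilon$, where $\rho$ is the largest ratio of dimension to rank among the irreducible factors. The dependence on $p$ is therefore $p^0$ for the orthant, $p^{1/4}$ for the semidefinite cone and $p^{1/2}$ for the second-order cone.

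## 1. Introduction

Private learning of a linear predictor can be free of the dimension. Jain and Thakurta (2014) showed this by adding Gaussian noise to a regularized empirical risk minimizer. The noise is long, but its inner product with any fixed feature vector is small. Its length is also a drawback, since the released vector uses every coordinate and ignores sign and semidefiniteness constraints. Their second method works over the simplex and samples coordinates instead. It keeps the output sparse and non-negative, but its risk bound involves $\log p$.

It is natural to want the advantages of both. Some limit must exist, because confining the output to a Euclidean ball forces a $\sqrt p$ dependence (Bassily et al., 2014). We locate the limit for sparsity and for the cones of linear, second-order and semidefinite programming.

**Our contributions.** Write $\Gamma=\log(1/\delta)$. The following hold under the assumptions of Section 2.

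1. *Product cones.* Suppose the constraint is an orthogonal product of any number of closed convex cones, each of dimension at most $d$. Then excess risk $O(d^{1/4}\sqrt{\Gamma/(n\epsilon)})$ is achievable (Theorem 3). The main tool is a private form of length-squared sampling whose guarantees do not involve $p$.

2. *The exact price of sparsity and signs.* For large $p$, sparse learners and non-negative learners must incur excess risk $\Omega(\min\{1,\sqrt{\Gamma/(n\epsilon)}\})$ (Theorem 4). This matches our upper bound. It also separates both problems from dense unconstrained learning, where $\Gamma^{1/4}/\sqrt{n\epsilon}$ is achievable.

3. *Symmetric cones.* Every symmetric cone admits excess risk $O(\rho^{1/4}\Gamma^{3/4}/\sqrt{n\epsilon})$ (Theorem 5). Every symmetric cone requires $n\epsilon=\Omega(\sqrt\rho)$ for small constant excess risk. For products of sufficiently many copies of one irreducible cone, the whole rate is tight up to $\Gamma^{3/4}$ (Theorem 6).

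**Related work.** The unconstrained Euclidean problem was studied further by Song et al. (2021) and Arora et al. (2022). The latter showed that $1/\sqrt{n\epsilon}$ is the optimal dimension-free rate up to logarithms. For general constraints, the rate $1/\sqrt n+\sqrt{p\Gamma}/(n\epsilon)$ is due to Bassily et al. (2019). The Gaussian width bounds of Talwar et al. (2014) do not improve it here, since the unit ball of a self-dual cone has width of order $\sqrt p$.

Bassily et al. (2021) treat generalized linear losses on the $\ell_1$ ball with logarithmic dependence on $p$. A Euclidean unit vector can have $\ell_1$ norm $\sqrt p$, so their bound is polynomial in $p$ in our setting. Chu and Zhang (2026) study private symmetric cone programming, where the error is the number of violated constraints rather than the risk.

Our proofs build on several known ideas:

- Length-squared sampling is due to Frieze et al. (2004), and sampling by uniform thresholds appears in Duffield et al. (2007).
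- Thresholding a Gaussian histogram is analyzed by Wilkins et al. (2024). Per-record accounting appears in Feldman and Zrnic (2021).
- Algorithm 2 calls the mechanism of Gopi et al. (2022).
- Algorithm 3 adapts the regularize-then-sample scheme of Jain and Thakurta. The privacy of Gaussian samples with a data-dependent covariance was used by Blocki et al. (2012) and Alabi et al. (2023).
- Theorem 6 uses fingerprinting in the form developed by Dwork et al. (2015).

**Organization.** Section 2 fixes the problem, and Section 3 gives the sampling procedure. Sections 4 and 5 treat product cones and symmetric cones. Proofs are in the appendices.

## 2. Background and Problem Formulation

**Risk minimization.** The data set $\mathcal D$ consists of $n$ independent draws $(x_i,y_i)$ from a distribution $Dist$. The loss $\ell(\cdot;y)$ is convex and $L$-Lipschitz, and $\|x\|\le R_2$. Unmarked norms are Euclidean. The risk $F(\theta)=\mathbb E\,\ell(\langle\theta,x\rangle;y)$ is assumed finite.

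Given a closed convex cone $K\subseteq\mathbb R^p$ and a known bound $B$, the learner must return $\theta_{priv}\in K$. Its *excess risk* is
$$\mathbb E F(\theta_{priv})-F(\theta^*),\qquad \theta^*\in\arg\min\{F(\theta):\theta\in K,\ \|\theta\|\le B\}.$$
The norm of $\theta_{priv}$ is unrestricted. We normalize $L=R_2=B=1$; in general, all risk bounds are multiplied by $LR_2B$. The zero vector has excess risk at most one.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$$
for every event $O$ and all data sets differing in one record. Throughout, $n$ exceeds an absolute constant, $0<\epsilon\le1$ and $0<\delta\le n^{-2}$. The lower bounds also allow $\delta=0$. All hidden constants are absolute. Set
$$\Gamma=\log(1/\delta),\qquad \sigma=3\sqrt\Gamma/\epsilon,\qquad G=2\sqrt{\log n}\le\sqrt{2\Gamma}.$$
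Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $\sqrt2$ is $(\epsilon,\delta/2)$-private (Dwork and Roth, 2014, Theorem A.1).

**Product cones.** We write $K=K_1\times\dots\times K_J$, where the $K_j$ are closed convex cones in mutually orthogonal subspaces, called *blocks*. The component of $x$ in block $j$ is $x^j$, and $q_j(x)=\|x^j\|^2$.

## 3. Private Sampling of Blocks

Without privacy, one would keep block $j$ with probability proportional to $\sum_iq_j(x_i)$ and rescale it. This exposes blocks used by a single person. The probabilities needed for rescaling are themselves sensitive.

Algorithm 1 estimates a sampling rate $\Lambda_j$ for every block, and reveals it only if the block is sampled. A *scale* is a number $u\in\{2^a:a\in\mathbb Z\}$.

> **Algorithm 1.** Input: $x_1,\dots,x_n$ and a parameter $t$ with $15\Gamma/\epsilon\le t\le n$.
>
> 1. Draw independent $U_1,\dots,U_J$ uniformly from $(0,1)$. Call the pair $(j,u)$ *open* if $u\ge U_j$.
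> 2. For any $x$, define
> $$\phi_{j,u}(x)=\frac{q_j(x)}u\mathbf 1[q_j(x)\le u],\qquad W_j(x)=\sum_{u\ge U_j}\phi_{j,u}(x)^2,$$
> $$S_j(x)=2+\sum_{l<j}W_l(x),\qquad v_{j,u}(x)=\frac{\phi_{j,u}(x)}{S_j(x)}.$$
> 3. Let $V_{j,u}=\sum_iv_{j,u}(x_i)$, and draw independent $b_{j,u}\sim\mathcal N(0,\sigma^2)$. The pair $(j,u)$ *passes* if $V_{j,u}\ge1$ and $V_{j,u}+b_{j,u}\ge t$.
> 4. Let $\Lambda_j$ be the largest scale passing for block $j$, or zero if there is none. *Select* block $j$ if $U_j\le\Lambda_j$. Release the selected blocks and their values $\Lambda_j$.

The divisor $S_j(x)$ bounds the total influence of each record. It depends only on earlier thresholds, so $\Lambda_j$ is independent of $U_j$.

The output defines a linear map $\Phi$. For each selected $j$, the vector $\Phi x$ contains $\max\{1,\Lambda_j\}$ copies of $x^j/\sqrt{\Lambda_j}$. We index the copies by $c$ and let $m$ be their number. Let $K'$ be the product of the corresponding copies of the $K_j$. Then $\Phi K\subseteq K'$ and $\Phi^\top K'\subseteq K$.

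Call block $j$ *light* for $x$ if $q_j(x)\le2\Lambda_j$, and *heavy* otherwise. Let $\Phi_0x$ be $\Phi x$ with the heavy blocks set to zero. The *trimmed feature vector* is
$$Tx=\Phi_0x\cdot\mathbf 1[\|\Phi_0x\|\le G].$$

**Theorem 1 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-private.*

Below, $\mathbb E_x$ averages over a fresh feature vector only.

**Theorem 2 (Utility guarantee).** *Suppose the input is drawn from $Dist$.*

*(a) We have $\mathbb Em\le2n/t$. Also $\mathbb E\|\Phi\theta\|^2\le\|\theta\|^2$ for every fixed $\theta$.*

*(b) For every fixed $\theta$, $\ \mathbb E\,\mathbb E_x|\langle\Phi\theta,\Phi x\rangle-\langle\theta,x\rangle|=O(\sqrt{t/n})\|\theta\|$.*

*(c) There is a random variable $A$ with $\mathbb EA^2=O(t/n)$ such that, simultaneously for all $w$,*
$$\mathbb E_x\sum_c\|w_c\|\,\|(\Phi x-Tx)_c\|\le A\|w\|,\qquad \mathbb E_x\Big(\sum_c\|w_c\|^2\|(Tx)_c\|^2\Big)^{1/2}\le A\|w\|.$$

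## 4. Private Risk Minimization over Product Cones

Both of our learners run Algorithm 1 on half of the data and fit a predictor on the other half. When describing and analyzing them, we let $n$ denote the size of a half, which changes only constants. On the second half, define
$$\widehat F(w)=\frac1n\sum_i\ell(\langle w,Tx_i\rangle;y_i),\qquad\lambda=\sqrt{t/n}.$$
If the prescribed $t$ exceeds $n$, the learner returns zero.

> **Algorithm 2.** Run Algorithm 1 with $t=\max\{15\sqrt d\,\Gamma/\epsilon,\ 2n/s\}$. Let $\beta=\lambda n^2\epsilon^2/(18G^2\Gamma)$. Draw $w$ from $K'\cap\{\|w\|\le G/\lambda\}$ with density proportional to $\exp(-\beta(\widehat F(w)+\lambda\|w\|^2))$ on the span of $K'$. Return $\theta_{priv}=\Phi^\top w$.

**Theorem 3 (Privacy and utility guarantee).** *Suppose every $K_j$ has dimension at most $d$, and let $s\ge1$. Algorithm 2 is $(\epsilon,\delta)$-private. Its output lies in $K$ and has at most $s$ non-zero blocks in expectation. Its excess risk is*
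$$O\left(\frac1{\sqrt s}+d^{1/4}\sqrt{\frac{\Gamma}{n\epsilon}}\right).$$

Taking $s=n$ makes the first term negligible. Taking each $K_j$ to be $\mathbb R$ or $\mathbb R_+$ gives sparse learning under any pattern of sign constraints.

**Theorem 4 (Lower bound).** *Let $p\ge n^4$ and $\Gamma_p=\min\{\log p,\log(1/\delta)\}$. Consider an $(\epsilon,\delta)$-private learner for the loss $\ell(u;y)=|u-y|$ that satisfies one of the following:*

*(i) its output lies in $\mathbb R_+^p$;*

*(ii) on every distribution, its output has at most $s$ non-zero coordinates in expectation, where $1\le s\le\sqrt p/4$.*

*On some distribution, its excess risk against a non-negative unit vector is $\Omega(\min\{1,\sqrt{\Gamma_p/(n\epsilon)}\})$. In case (ii), its worst-case excess risk against such vectors is also $\Omega(1/\sqrt s)$.*

**Corollary 1.** *Let $p\ge\max\{n^4,1/\delta\}$. The minimax excess risk over $\mathbb R_+^p$ is $\Theta(\min\{1,\sqrt{\Gamma/(n\epsilon)}\})$. For learners with expected sparsity at most $s\in[1,\sqrt p/4]$, over either $\mathbb R^p$ or $\mathbb R_+^p$, it is*
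$$\Theta\left(\min\left\{1,\ \frac1{\sqrt s}+\sqrt{\frac{\log(1/\delta)}{n\epsilon}}\right\}\right).$$

With its regularization retuned, the output perturbation of Jain and Thakurta achieves $O(\Gamma^{1/4}/\sqrt{n\epsilon})$ (Arora et al., 2022). So for $\Gamma\le n\epsilon$ and large $p$, requiring either structure costs a factor of order at least $\Gamma^{1/4}$. For $\delta=0$, Theorem 4 rules out any non-trivial dimension independent bound for these learners.

## 5. Private Risk Minimization over Symmetric Cones

A cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior. Every symmetric cone is an orthogonal product of irreducible ones. Up to isometry, these are the following (Faraut and Korányi, 1994, Chapters III and V).

| Irreducible cone | Dimension $d$ | Rank $r$ |
|---|---|---|
| Half-line | $1$ | $1$ |
| Second-order cone | $d\ge3$ | $2$ |
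| Positive semidefinite $r\times r$ matrices over $\mathbb R,\mathbb C,\mathbb H$ ($f=1,2,4$) | $r+fr(r-1)/2$ | $r\ge3$ |
| Exceptional cone | $27$ | $3$ |

Let $\rho(K)$ be the largest value of $d/r$ among the factors of $K$.

We use standard facts about an irreducible cone $C$ from the same reference. Each point $w$ of its ambient space has $r$ real eigenvalues, whose squares sum to $\|w\|^2$. They are all non-negative exactly when $w\in C$. Their sum, product and largest modulus are $\operatorname{tr}w=\langle I,w\rangle$, $\det w$ and the norm $\|w\|_{op}$. For interior points $\eta,\eta'$ the following hold.

**(S1)** We have $\nabla\log\det\eta=\eta^{-1}\in\operatorname{int}C$ and $\langle\eta,\eta^{-1}\rangle=r$. The Hessian of $-\log\det$ at $\eta$ has operator norm at most $\|\eta^{-1}\|^2$.

**(S2)** There are $\zeta_1,\dots,\zeta_r>-1$ such that, for real $\alpha$,
$$\det(\eta+\alpha(\eta'-\eta))=\det\eta\prod_l(1+\alpha\zeta_l).$$
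The argument on the left is interior when all factors are positive.

**(S3)** There is a measure $\nu$ on $C$ with $\int e^{-\langle\eta,w\rangle}d\nu(w)=(\det\eta)^{-a}$, where $a\ge1/2$ and $ar\le3d/r$.

For (S3) with $r\le3$, take a multiple of Lebesgue measure, which gives $a=d/r$. For $r\ge4$, take the image of a multiple of Lebesgue measure under $z\mapsto zz^*$. A Gaussian integral gives $a=f/2$.

Let $P_\eta$ be the probability measure proportional to $e^{-\langle\eta,w\rangle}\nu(dw)$. Differentiating (S3) shows that its mean is $a\eta^{-1}$ and that
$$\operatorname{Var}_{P_\eta}\langle w,z\rangle\le2\|a\eta^{-1}\|^2\|z\|^2.\tag{1}$$
For matrices of order at least four, a draw from $P_\eta$ is the outer product of one Gaussian vector. It plays the role of a sampled vertex of the simplex.

> **Algorithm 3.** Run Algorithm 1 on the irreducible factors with $t=15G\Gamma\sqrt{\rho(K)}/\epsilon$. Let $\kappa=32G^2\Gamma^2/(\lambda n^2\epsilon^2)$, and compute
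> $$\widehat w=\arg\min_{w\in\operatorname{int}K'}\ \widehat F(w)+\lambda\|w\|^2-\kappa\sum_ca_c\log\det w_c.$$
> Put $\eta_c=a_c\widehat w_c^{-1}$ and draw independent $\widetilde w_c\sim P_{\eta_c}$. Return $\theta_{priv}=\Phi^\top\widetilde w$.

**Theorem 5 (Privacy and utility guarantee).** *For every symmetric cone $K$, Algorithm 3 is $(\epsilon,\delta)$-private, returns a point of $K$, and has excess risk $O(\rho(K)^{1/4}\Gamma^{3/4}/\sqrt{n\epsilon})$.*

**Theorem 6 (Lower bound).** *Suppose that $K$ has, among its orthogonal factors, $k\ge1$ copies of an irreducible symmetric cone with $d/r=\rho$. For the loss $|u-y|$, every $(\epsilon,\delta)$-private learner with output in $K$ has worst-case excess risk*
$$\Omega\left(\min\left\{1,\ \frac{\rho^{1/4}}{\sqrt{n\epsilon}},\ \frac{\sqrt{k\rho}}{n\epsilon}\right\}\right).$$

**Corollary 2.** *There are absolute constants $\alpha_0,C_0>0$ such that the following holds for every symmetric cone $K$. The minimax excess risk exceeds $\alpha_0$ if $n\epsilon\le\sqrt{\rho(K)}$. It is below $\alpha_0$ if $n\epsilon\ge C_0\Gamma^{3/2}\sqrt{\rho(K)}$.*

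The orthant has $\rho=1$, the semidefinite cone has $\rho=\Theta(\sqrt p)$, and the second-order cone has $\rho=p/2$. This gives the three exponents in the abstract. Products of second-order cones also show that the factor $d^{1/4}$ in Theorem 3 cannot be improved.

## 6. Discussion

Theorems 5 and 6 agree up to $\Gamma^{3/4}$ on products of $k\ge n\epsilon/\sqrt\rho$ copies of one irreducible cone. For a single semidefinite cone, they determine the dependence on dimension at constant accuracy, but leave a gap in the dependence on accuracy. Our algorithms assume exact optimization and sampling, and we have not analyzed their running time.

## References

- Alabi, Kothari, Tankala, Venkat and Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC, 2023.
- Arora, Bassily, Guzmán, Menart and Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
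- Bassily, Feldman, Talwar and Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- Bassily, Guzmán and Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS, 2021.
- Bassily, Smith and Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- Blocki, Blum, Datta and Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- Bousquet and Elisseeff. Stability and generalization. JMLR, 2002.
- Chu and Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.
- Duffield, Lund and Thorup. Priority sampling for estimation of arbitrary subset sums. JACM, 2007.
- Dwork and Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Dwork, Smith, Steinke, Ullman and Vadhan. Robust traceability from trace amounts. FOCS, 2015.
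- Faraut and Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
- Feldman and Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- Frieze, Kannan and Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. JACM, 2004.
- Gopi, Lee and Liu. Private convex optimization via exponential mechanism. COLT, 2022; arXiv:2203.00263.
- Jain and Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- Song, Steinke, Thakkar and Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- Talwar, Thakurta and Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv, 2014.
- Wilkins, Kifer, Zhang and Karrer. Exact privacy analysis of the Gaussian sparse histogram mechanism. Journal of Privacy and Confidentiality, 2024.

## A. Proofs for Private Sampling of Blocks

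We begin with the properties of the weights. Write $S=S_{J+1}$ and $U=(U_1,\dots,U_J)$.

**Lemma 1.** *Fix $x$ with $\|x\|\le1$. For every $U$, we have $\sum_{(j,u)\text{ open}}v_{j,u}(x)^2\le1$. Moreover, $\mathbb E_US(x)\le4$ and $\mathbb E_US(x)^2\le19$.*

*Proof.* Summing geometric series over the scales gives
$$W_j\le\sum_{u\ge q_j}(q_j/u)^2\le\frac43,\qquad \mathbb E_UW_j\le\sum_{u\ge q_j}u\,(q_j/u)^2\le2q_j.$$
The $W_j$ are independent and $\sum_jq_j\le1$. Hence $S$ has mean at most $4$ and variance at most $8/3$.

Since $S_j\ge2$, we have $S_{j+1}\le\frac53S_j$. Therefore
$$\sum_{\text{open}}v_{j,u}^2=\sum_j\frac{W_j}{S_j^2}\le\frac53\sum_j\left(\frac1{S_j}-\frac1{S_{j+1}}\right)\le\frac56.\qquad\square$$

We will also use $0\le v_{j,u}\le1/2$ and the Gaussian tail bound
$$\Pr[b_{j,u}\ge t/2]\le e^{-t^2/(8\sigma^2)}\le\delta^3.\tag{2}$$

### A.1. Proof of Privacy Guarantee (Theorem 1)

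Fix $U$. The output is a function of the set of open pairs that pass. Let $V$ and $V'$ be the scores on two neighboring data sets. Let $\mathcal I$ be the set of open pairs on which both scores are at least one.

By Lemma 1, the scores on open pairs form a vector of norm at most $n$. So on either data set, at most $n^2$ open pairs have score at least one. Such a pair outside $\mathcal I$ has score at most $3/2$, because its other score is below one. By (2), the probability that any open pair outside $\mathcal I$ passes is at most $n^2\delta^3$.

On $\mathcal I$, the difference $V-V'$ is a difference of two non-negative vectors of norm at most one. Its norm is therefore at most $\sqrt2$. The passing pairs in $\mathcal I$ are obtained by thresholding a Gaussian mechanism, which satisfies the $(\epsilon,\delta/2)$ inequality.

The full output thus satisfies the privacy inequality with additive term $\delta/2+(1+e^\epsilon)n^2\delta^3\le\delta$. Averaging over $U$ finishes the proof. $\square$

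### A.2. Proof of Utility Guarantee (Theorem 2)

Let $\mathcal F_j$ be generated by the data, all the noise variables $b$, and $U_1,\dots,U_j$. Then $\Lambda_j$ and the functions $S_j,v_{j,u}$ are $\mathcal F_{j-1}$-measurable.

Let $\xi_j$ be the number of copies of block $j$ divided by $\Lambda_j$, with $\xi_j=0$ if $\Lambda_j=0$. When $\Lambda_j>0$,
$$\mathbb E[\xi_j\mid\mathcal F_{j-1}]=1,\qquad\operatorname{Var}[\xi_j\mid\mathcal F_{j-1}]\le1/\Lambda_j.\tag{3}$$
Define
$$\tau_j=\sup_{u>\Lambda_j}\mathbb E_xv_{j,u}(x),\qquad\tau_*=\max_{j\text{ selected}}\tau_j,\qquad h_j=\mathbb E_x\big[\|x^j\|\mathbf 1[j\text{ heavy}]\big].$$
An empty maximum is zero. Both $\tau_j$ and $h_j$ are $\mathcal F_{j-1}$-measurable.

**Lemma 2.** *We have $\mathbb E[\tau_j\mid U]\le5t/n$ for every $j$, and $\mathbb E[\tau_*\mid U]\le5t/n$.*

*Proof.* Condition on $U$, and call a pair *large* if $\mathbb E_xv_{j,u}>4t/n$. For a large pair, Chernoff's bound gives $\Pr[V_{j,u}<2t]\le e^{-t/2}$. Together with (2), this shows that a large pair fails to pass with probability at most $2\delta^3\le2n^{-6}$.

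If block $j$ has no large scale, then $\tau_j\le4t/n$. Otherwise it has a greatest one, and $\tau_j\le4t/n$ whenever that scale passes. Since always $\tau_j\le1/2$, the first claim follows.

For a selected block, every scale above $\Lambda_j$ is open. So $\tau_*\le4t/n$ if all large open pairs pass. By Lemma 1 and Jensen's inequality, there are at most $n^2$ such pairs. A union bound gives the second claim. $\square$

On light blocks with $\Lambda_j>0$, we have $q_j/\Lambda_j=2S_jv_{j,2\Lambda_j}$. Hence
$$\mathbb E_x\left[\frac{q_j\mathbf 1[j\text{ light}]}{\Lambda_jS_j}\right]\le2\tau_j.\tag{4}$$
The next lemma controls the heavy blocks, including those with $\Lambda_j=0$.

**Lemma 3.** *We have $\mathbb E\sum_jh_j^2=O(t/n)$.*

*Proof.* Fix $j$ and the algorithm's randomness. Put $Z=\|x^j\|\mathbf 1[j\text{ heavy}]$ and $\omega=1/S_j(x)\le1$.

The event $u/2<Z^2\le u$ is empty unless $u>\Lambda_j$. On this event, $v_{j,u}\ge\omega/2$. Thus every scale $u$ satisfies
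$$\mathbb E_x\big[\omega\mathbf 1[u/2<Z^2\le u]\big]\le2\tau_j.$$
For $a\ge0$, the inequality $Z\le a\omega^2$ implies both $Z\le a$ and $Z\le\omega\sqrt{aZ}$. Summing over scales,
$$\mathbb E_x\big[Z\mathbf 1[Z/\omega^2\le a]\big]\le\sqrt a\sum_{u<2a^2}2\tau_ju^{1/4}\le15\tau_ja.$$
Let $(Z',\omega')$ be an independent copy of $(Z,\omega)$. By symmetry,
$$h_j^2\le2\,\mathbb E_{x,x'}\big[Z'Z\,\mathbf 1[Z/\omega^2\le Z'/\omega'^2]\big]\le30\tau_j\,\mathbb E_x[q_jS_j^2].$$
The last factor depends only on $U$. Lemmas 1 and 2 now give $\mathbb Eh_j^2\le30\cdot(5t/n)\cdot19\,\mathbb E_xq_j$. Sum over $j$. $\square$

*Proof of (a).* Put $Q_j=\sum_iq_j(x_i)$, so that $V_{j,u}\le Q_j/(2u)$. A scale $u>Q_j/t$ passes with probability at most $\delta^3$, by (2). No scale above $Q_j/2$ can pass, and the scales up to $Q_j/2$ sum to at most $Q_j$. Consequently,
$$\mathbb E[\Lambda_j\mid\mathcal D,U]\le Q_j/t+\delta^3Q_j\le2Q_j/t.$$
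By (3), $\mathbb Em=\sum_j\mathbb E\Lambda_j\le2n/t$. Also $\|\Phi\theta\|^2=\sum_j\xi_j\|\theta^j\|^2$, which has mean at most $\|\theta\|^2$.

*Proof of (b).* The error is $\sum_j(\xi_j-1)\langle\theta^j,x^j\rangle$. Since $\mathbb E[|\xi_j-1|\mid\mathcal F_{j-1}]\le2$, the heavy blocks contribute at most
$$2\,\mathbb E\sum_j\|\theta^j\|h_j=O(\sqrt{t/n})\|\theta\|,$$
by Cauchy–Schwarz and Lemma 3.

For the light blocks, fix $x$ and put $\Delta_j=(\xi_j-1)\langle\theta^j,x^j\rangle\mathbf 1[j\text{ light}]$. If $\Lambda_j=0$, then $\Delta_j=0$. So $X_k=\sum_{j\le k}\Delta_j/\sqrt{S_j}$ is a martingale. Equations (3) and (4), with Lemma 2, give
$$\mathbb E\,\mathbb E_xX_J^2\le2\sum_j\|\theta^j\|^2\,\mathbb E\tau_j\le10\|\theta\|^2t/n.$$
The sequence $S_j$ is non-decreasing, so summation by parts gives $|\sum_j\Delta_j|\le2\sqrt S\max_k|X_k|$. By Cauchy–Schwarz, Lemma 1 and Doob's $L^2$ inequality, the mean of this quantity is at most $8\|\theta\|\sqrt{10t/n}$.

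*Proof of (c).* Define non-negative $A_1,A_2,A_3$ by
$$A_1^2=\sum_j\xi_jh_j^2,\qquad A_2^2=\mathbb E_x\big[\|\Phi_0x\|^2\mathbf 1[\|\Phi_0x\|>G]\big],\qquad A_3^2=2\tau_*\,\mathbb E_xS.$$
Split $\Phi x-Tx$ into $\Phi x-\Phi_0x$ and $\Phi_0x-Tx$. Cauchy–Schwarz gives the first inequality of (c) with constant $A_1+A_2$. By (4), $\mathbb E_x[\|(Tx)_c\|^2/S]\le2\tau_*$ for each copy $c$. Cauchy–Schwarz therefore gives the second inequality with constant $A_3$.

Lemma 3 and (3) show that $\mathbb EA_1^2=O(t/n)$. Lemmas 1 and 2 show that $\mathbb EA_3^2\le40t/n$.

For fixed $x$, write $\|\Phi_0x\|^2=\sum_j\xi_jq_j\mathbf 1[j\text{ light}]$. Its $j$th term lies in $[0,2]$ and has conditional mean at most $q_j$. Since $e^{y/2}\le1+(e-1)y/2$ on $[0,2]$, iterated conditioning gives
$$\mathbb Ee^{\|\Phi_0x\|^2/2}\le e^{(e-1)/2}\le3.$$
Finally, $y\mathbf 1[y>G^2]\le4e^{y/2}/n$ for $y\ge0$, so $\mathbb EA_2^2\le12/n$. Take $A=A_1+A_2+A_3$. $\square$

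## B. Proofs for Private Risk Minimization over Product Cones

### B.1. Proof of Privacy and Utility Guarantee (Theorem 3)

If $t>n$, the claimed bound is at least a constant and the zero vector suffices. Assume $t\le n$. Let $\widetilde F(w)=\mathbb E_{x,y}\,\ell(\langle w,Tx\rangle;y)$ and $w^*=\Phi\theta^*\in K'$. The following lemma serves both learners.

**Lemma 4.** *For all $w$, we have $|F(\Phi^\top w)-\widetilde F(w)|\le A\|w\|$. Moreover,*
$$\mathbb E\big[\widetilde F(w^*)+\lambda\|w^*\|^2\big]\le F(\theta^*)+O(\lambda).$$

*Proof.* The first claim follows from the Lipschitz property and Theorem 2(c). Theorem 2(b) gives $\mathbb EF(\Phi^\top w^*)\le F(\theta^*)+O(\lambda)$. Combine these with $\mathbb E\|w^*\|^2\le1$ and $\mathbb EA^2=O(\lambda^2)$. $\square$

We use the following result for the second stage.

**Theorem 7** (Gopi et al., 2022, Theorems 2.1 and 2.2). *Let $\mathcal K$ be a compact convex set. Suppose that the functions $g(\cdot;z)$ are $\mu$-strongly convex on $\mathcal K$, and that their pairwise differences are $G_0$-Lipschitz. Draw $w\in\mathcal K$ with density proportional to $\exp(-\frac\beta n\sum_ig(w;z_i))$.*

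*This is at least as private as a Gaussian mechanism with unit noise and sensitivity $(G_0/n)\sqrt{\beta/\mu}$. For independent, identically distributed $z_i$, its expected excess population loss is at most $G_0^2/(\mu n)+\dim(\mathcal K)/\beta$.*

Apply this conditionally on the first stage, with $G_0=2G$ and $\mu=2\lambda$. The sensitivity equals $1/\sigma$, so the second stage is $(\epsilon,\delta)$-private. A changed record belongs to only one half of the data. With Theorem 1, this proves privacy of the whole algorithm.

The minimizer of $\widetilde F(w)+\lambda\|w\|^2$ over $K'$ has norm at most $G/\lambda$, by comparison with zero. It therefore lies in the set being sampled. Theorem 7, Theorem 2(a) and Lemma 4 give
$$\mathbb E\big[\widetilde F(w)+\lambda\|w\|^2\big]\le F(\theta^*)+O(\lambda)+\lambda\left(\frac{2G^2}t+\frac{36\,dG^2\Gamma}{t^2\epsilon^2}\right).$$
The expression in parentheses is $O(1)$ by the choice of $t$. Also,
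$$F(\Phi^\top w)\le\widetilde F(w)+A\|w\|\le\widetilde F(w)+\lambda\|w\|^2+\frac{A^2}{4\lambda}.$$
The excess risk is thus $O(\lambda)=O(\sqrt{t/n})$, as claimed. The expected number of non-zero blocks is at most $\mathbb Em\le2n/t\le s$. $\square$

### B.2. Proof of Lower Bound (Theorem 4)

Since $n$ is large, $\Gamma_p\ge2\log n\ge16$. Put $k=\lceil16n\epsilon/\Gamma_p\rceil\le n$. Fix $k$ disjoint groups of $\lfloor p/k\rfloor\ge p/(2n)$ coordinates. Choose $j_l$ uniformly from group $l$, independently for each $l$.

Given these choices, a record is $(\mathbf 1/\sqrt p,\,0)$ with probability $1/2$. Otherwise it has a uniformly random *type* $l\in[k]$ and equals $(e_{j_l},\,1/\sqrt k)$. The non-negative unit vector $\sum_le_{j_l}/\sqrt k$ has risk
$$\tfrac12\sqrt{k/p}\le\frac1{32\sqrt k}.$$
It suffices to show that $\mathbb EF(\theta_{priv})\ge1/(16\sqrt k)$, where the expectation includes the choice of the $j_l$. Suppose this fails.

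Let $H$ be the set of coordinates on which the output is at least $1/(2\sqrt k)$. Each $j_l\notin H$ contributes at least $1/(4k\sqrt k)$ to the risk. So some fixed $l$ satisfies $\Pr[j_l\in H]>3/4$.

We also have $\mathbb E|H|\le\sqrt p/4$. In case (ii) this follows from the hypothesis. In case (i), it holds because the record $(\mathbf 1/\sqrt p,0)$ contributes at least $|H|/(4\sqrt{kp})$ to the risk.

Form $\mathcal D'$ by replacing $j_l$, in all records of type $l$, with one independent draw from group $l$. Then $\mathcal D'$ has the same marginal law as $\mathcal D$ and is independent of $j_l$. Hence
$$\Pr[j_l\in H(\mathcal D')]\le\frac{\mathbb E|H|}{\lfloor p/k\rfloor}\le\frac n{2\sqrt p}\le\tfrac12e^{-\Gamma_p/4}.$$
By Markov's inequality, the data sets differ in at most $2n/k$ records with probability at least $3/4$. We have $2n\epsilon/k\le\Gamma_p/8$ and $n\delta\le e^{-\Gamma_p/2}$. Group privacy therefore gives
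$$\Pr[j_l\in H(\mathcal D)]\le\tfrac14+e^{\Gamma_p/8}\left(\tfrac12e^{-\Gamma_p/4}+n\delta\right)\le\tfrac14+\tfrac32e^{-2}<\tfrac34.$$
This contradiction proves the first bound.

For the second, take $k=\lceil2s\rceil$ and the uniform distribution on the records $(e_j,1/\sqrt k)$, $j\le k$. A non-negative unit vector has zero risk. The learner's expected risk is at least $(1-s/k)/\sqrt k\ge1/(2\sqrt k)$. $\square$

## C. Proofs for Private Risk Minimization over Symmetric Cones

### C.1. Proof of Privacy Guarantee (Theorem 5)

As in Appendix B.1, it suffices to treat the second stage with the first stage fixed. The objective is strongly convex and diverges at the boundary, so $\widehat w$ exists and is unique. By (S1), there is $g\in\partial\widehat F(\widehat w)$ with
$$g+2\lambda\widehat w=\kappa\eta.\tag{5}$$

Use primes for a neighboring data set. Put $\Delta=\widehat w-\widehat w'$ and $\mathcal J=\langle\eta'-\eta,\Delta\rangle$. The subgradients of the shared losses are monotone, and each differing loss is $G$-Lipschitz. Hence $\langle g-g',\Delta\rangle\ge-2G\|\Delta\|/n$. Subtracting the two instances of (5) gives
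$$2\lambda\|\Delta\|^2+\kappa\mathcal J\le2G\|\Delta\|/n.\tag{6}$$

Collect the numbers $\zeta_l$ of (S2) over all copies. Let $a_l$ be the exponent in (S3) of the copy to which $\zeta_l$ belongs. Define
$$\psi(\alpha)=\log\mathbb E_{P_\eta}e^{-\alpha\langle\eta'-\eta,w\rangle}=-\sum_la_l\log(1+\alpha\zeta_l),$$
where $P_\eta$ now denotes the product over copies. The means of $P_\eta$ and $P_{\eta'}$ are $\widehat w$ and $\widehat w'$. Therefore
$$\mathcal J=\psi'(1)-\psi'(0)=\sum_l\frac{a_l\zeta_l^2}{1+\zeta_l}\ge0.$$
Set $\alpha=2\Gamma/\epsilon$. From (6),
$$\|\Delta\|\le\frac G{\lambda n},\qquad\mathcal J\le\frac{G^2}{2\kappa\lambda n^2}=\frac1{16\alpha^2}.\tag{7}$$
Since $a_l\ge1/2$, this forces $\zeta_l<1$ for all $l$. It follows that $\sum_la_l\zeta_l^2\le2\mathcal J\le1/(8\alpha^2)$, and hence $|\alpha\zeta_l|\le1/2$.

The privacy loss is $Z=\log(dP_\eta/dP_{\eta'})=\langle\eta'-\eta,w\rangle+\psi(1)$. Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
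$$\log\mathbb E_{P_\eta}e^{\alpha Z}=\psi(-\alpha)+\alpha\psi(1)\le(\alpha^2+\alpha)\sum_la_l\zeta_l^2\le\tfrac14.$$
Markov's inequality gives $P_\eta[Z>\epsilon]\le e^{1/4-2\Gamma}\le\delta$. This implies $(\epsilon,\delta)$-privacy. $\square$

### C.2. Proof of Utility Guarantee (Theorem 5)

Again we may assume $t\le n$. Write $\rho=\rho(K)$. Self-duality gives $\langle\eta,w^*\rangle\ge0$. Convexity, (5), (S1) and (S3) then give
$$\widehat F(\widehat w)+\lambda\|\widehat w\|^2-\widehat F(w^*)-\lambda\|w^*\|^2\le\kappa\langle\eta,\widehat w-w^*\rangle\le\kappa\sum_ca_cr_c\le3\kappa\rho m.$$
By (7), replacing one record changes the loss of $\widehat w$ at any point by at most $G^2/(\lambda n)$. This also bounds $\mathbb E[\widetilde F(\widehat w)-\widehat F(\widehat w)]$ (Bousquet and Elisseeff, 2002). Since $w^*$ is independent of the second half of the data, Lemma 4 and Theorem 2(a) yield
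$$\mathbb E\big[\widetilde F(\widehat w)+\lambda\|\widehat w\|^2\big]\le F(\theta^*)+O(\lambda)+\lambda\left(\frac{G^2}t+\frac{192\rho G^2\Gamma^2}{t^2\epsilon^2}\right)=F(\theta^*)+O(\lambda).$$

It remains to account for sampling. By the Lipschitz property,
$$F(\Phi^\top\widetilde w)\le\widetilde F(\widehat w)+\mathbb E_x|\langle\widetilde w-\widehat w,Tx\rangle|+\mathbb E_x|\langle\widetilde w,\Phi x-Tx\rangle|.$$
The $\widetilde w_c$ are independent with means $\widehat w_c$. By (1), every $z$ satisfies
$$\mathbb E|\langle\widetilde w-\widehat w,z\rangle|\le\Big(2\sum_c\|\widehat w_c\|^2\|z_c\|^2\Big)^{1/2},\qquad\mathbb E|\langle\widetilde w,z\rangle|\le\sqrt3\sum_c\|\widehat w_c\|\|z_c\|.$$
By Theorem 2(c), the two error terms have total conditional mean at most
$$4A\|\widehat w\|\le\lambda\|\widehat w\|^2+4A^2/\lambda.$$
The excess risk is therefore $O(\lambda)$. Substituting $t$ and using $G\le\sqrt{2\Gamma}$ proves the theorem. $\square$

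### C.3. Proof of Lower Bound (Theorem 6)

Let $C$ be the repeated factor, with dimension $d$ and rank $r$. Fix an orthonormal basis of its ambient space. For $\theta\in C$, self-duality and the eigenvalue description give
$$\|\theta\|\le\operatorname{tr}\theta,\qquad|\langle\theta,z\rangle|\le\|z\|_{op}\operatorname{tr}\theta.\tag{8}$$

**Lemma 5.** *If $z$ is uniform on $\{\pm1\}^d$, then $\Pr[\|z\|_{op}>12\sqrt\rho]\le1/(100\sqrt r)$ and $\mathbb E\|z\|_{op}\le13\sqrt\rho$.*

*Proof.* We always have $\|z\|_{op}\le\sqrt d=\sqrt{r\rho}$. This proves the first claim for $r\le144$, and shows that the first claim implies the second.

For $r>144$, the cone is a matrix cone and $\rho\ge fr/4$. Take a $1/4$-net of the unit sphere of $\mathbb R^{fr}$ with at most $9^{fr}$ points. Then $\|z\|_{op}\le2\max_u|\langle z,uu^*\rangle|$ over the net, and $\|uu^*\|=1$. Hoeffding's inequality bounds the probability by $2\cdot9^{fr}e^{-18\rho}\le2e^{-2r}$. $\square$

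We first prove a lower bound of $\gamma/11$, where
$$\gamma=\frac1{24}\min\left\{\frac1{\sqrt k},\ \frac{\sqrt{k\rho}}{n\epsilon}\right\}.$$
All features will be supported on the $k$ copies of $C$, so the other factors of $K$ play no role.

**The distribution.** Put $N=kd$ and draw $\mu$ uniformly from $[-1,1]^N$. Given $\mu$, let $z\in\{\pm1\}^N$ have independent coordinates and mean $\mu$. Marginally, $z$ is uniform.

Obtain $\bar z$ from $z$ by zeroing each block whose operator norm exceeds $12\sqrt\rho$. Let $\bar\mu=\mathbb E[\bar z\mid\mu]$, so that $\|\bar\mu^j\|_{op}\le12\sqrt\rho$ for all $j$. Records are of two kinds.

- With probability $\gamma$, the record is $(\bar z/\sqrt N,\,1)$.
- Otherwise, $x$ equals $I/\sqrt r$ in a uniformly random block and zero elsewhere. The label is uniform on $\{0,1/\sqrt k\}$.

For $\theta\in C^k$, put $\chi_j=(\operatorname{tr}\theta^j/\sqrt r-1/\sqrt k)_+$. We have $|u-1|\ge1-u$, and $\frac12(|u|+|u-y|)=y/2+(u-y)_+$ for $u,y\ge0$. Hence
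$$F(\theta)\ge F_0+\frac{1-\gamma}k\sum_j\chi_j-\frac\gamma{\sqrt N}\langle\theta,\bar\mu\rangle,\qquad F_0=\gamma+\frac{1-\gamma}{2\sqrt k}.\tag{9}$$
Equality holds when $\|\theta\|\le1$.

Let $\Omega_0$ be the set of $\theta\in C^k$ with all $\chi_j=0$. By (8), its elements satisfy $\|\theta^j\|\le\sqrt{r/k}$ and $\|\theta\|\le\sqrt r$. Lemma 5 gives $\mathbb E\|\bar\mu^j-\mu^j\|\le\sqrt\rho/100$. So every random $\theta\in\Omega_0$ satisfies
$$\mathbb E|\langle\theta,\bar\mu-\mu\rangle|\le\sqrt N/100.\tag{10}$$

**The comparator.** Let $\Pi$ be the projection onto $C$, and put $\theta_0^j=\Pi\mu^j/\sqrt N$. Each block has norm at most $1/\sqrt k$, so $\|\theta_0\|\le1$ and $\theta_0\in\Omega_0$. Self-duality gives
$$\|\Pi\mu^j\|^2+\|\Pi(-\mu^j)\|^2=\|\mu^j\|^2.$$
By symmetry of $\mu$, it follows that $\mathbb E\langle\theta_0,\mu\rangle=\sqrt N/6$. By (9) and (10),
$$\mathbb EF(\theta^*)\le\mathbb EF(\theta_0)\le F_0-\gamma\left(\tfrac16-\tfrac1{100}\right).\tag{11}$$

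**The learner.** Obtain $\bar\theta\in\Omega_0$ from $\theta_{priv}$ by scaling down each block whose trace exceeds $\sqrt{r/k}$. This is post-processing, so $\bar\theta$ is private.

The part removed from block $j$ lies in $C$ and has trace $\sqrt r\chi_j$. By (8), it lowers the last term of (9) by at most $12\gamma\chi_j/\sqrt k\le\chi_j/(2k)$. The middle term of (9) covers this amount. With (10), we obtain
$$\mathbb EF(\theta_{priv})\ge F_0-\gamma\left(\frac{\mathbb E\langle\bar\theta,\mu\rangle}{\sqrt N}+\frac1{100}\right).\tag{12}$$

Condition on the set $\mathcal I$ of indices of records of the first kind. The posterior mean of $\mu$ given the untrimmed vectors is $\sum_{i\in\mathcal I}z_i/(|\mathcal I|+2)$. Given those vectors, $\bar\theta$ is independent of $\mu$. Therefore
$$2\,\mathbb E\langle\bar\theta,\mu\rangle=\sum_{i\in\mathcal I}\mathbb E\langle\bar\theta,z_i-\mu\rangle.\tag{13}$$

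Fix $i\in\mathcal I$. Let $\bar\theta'$ be the output when $z_i$ is replaced by a fresh copy. Put $Y=\langle\bar\theta,z_i-\mu\rangle$ and $Y'=\langle\bar\theta',z_i-\mu\rangle$. Given $\mu$, the vector $\bar\theta'$ is independent of $z_i$. So $\mathbb EY'=0$ and $\mathbb EY'^2\le r$, which give $\mathbb EY'_+=\mathbb EY'_-\le\sqrt r/2$.

By (8), both $|Y|$ and $|Y'|$ are at most
$$M=\sqrt{r/k}\sum_j\|z_i^j-\mu^j\|_{op}.$$
Lemma 5 and Jensen's inequality give $\mathbb EM\le26\sqrt N$. Apply privacy to the level sets of $Y$ and $Y'$, conditionally on $\mu$ and all the sampled vectors and records. Averaging yields
$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++\delta\,\mathbb EM,\qquad\mathbb EY_-\ge e^{-\epsilon}\,\mathbb EY'_--\delta\,\mathbb EM.$$
Thus $\mathbb EY\le2\epsilon\sqrt r+52\delta\sqrt N$. Substitute this in (13) and use $\mathbb E|\mathcal I|=\gamma n$:
$$\frac{\mathbb E\langle\bar\theta,\mu\rangle}{\sqrt N}\le\frac{\gamma n\epsilon}{\sqrt{k\rho}}+26\gamma n\delta\le\frac1{24}+\frac1{100}.$$
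By (11) and (12), the excess risk averaged over $\mu$ is at least
$$\gamma\left(\tfrac16-\tfrac1{24}-\tfrac3{100}\right)\ge\frac\gamma{11}.$$
Some fixed $\mu$ attains this bound.

The argument applies to any number $k'\le k$ of the copies. Choosing $k'=\min\{k,\lceil n\epsilon/\sqrt\rho\rceil\}$ gives the theorem. $\square$
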